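\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Limits of estimation and risk assessment from suprema data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies a stationary Ornstein--Uhlenbeck process observed only through its suprema over $n$ consecutive windows. Let $\tau$ be the window length in units of the relaxation time. We find the best possible error on each of the three parameters, up to constants, for every $\tau>0$ and every $n$ above a constant times $1/\tau+\log^2(\e+\tau)$. One moment estimator attains all these rates. Consistent estimation of the three parameters is possible exactly when $n\tau\to\infty$ and $\log(\e+\tau)=o(n^{1/4})$. For small $\tau$, an estimator that uses only the empirical distribution function at finitely many fixed thresholds needs $n\tau^4\to\infty$. Least squares with any three thresholds reaches this second limit, when restricted to small $\tau$ and to a compact set of means and variances. Finally, for large $\tau$ we construct two models whose suprema cannot be distinguished when $n=o(\log^4\tau)$, although a heat wave above a suitable level is nearly certain in one and nearly impossible in the other.
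\end{abstract}

\section{Introduction}

A heat wave is defined by how high the temperature stays, but some records contain only its maxima. To assess the risk from such a record, one has to recover the dynamics from the maxima. Blanchet-Scalliet, Dorobantu, Gay, Maume-Deschamps and Ribereau \cite{BDGMR} do this for a stationary Ornstein--Uhlenbeck (OU) process. They fit the cumulative distribution function (cdf) of the supremum at a few thresholds by least squares. They prove consistency on a compact parameter set under an injectivity assumption, and they compute heat wave probabilities from the fitted model. In their simulations the volatility parameter is hard to estimate: its relative error falls only from $0.50$ to $0.42$ when the sample is multiplied by ten.

Since then, the joint law of the process and its supremum has been expanded in parabolic cylinder functions \cite{BDG}, and a pseudo-likelihood estimator has been shown to be consistent and asymptotically normal at a fixed parameter value \cite{BDN}. Likelihood theory for block maxima \cite{DF}, and the recent comparison of block lengths in \cite{BD}, concern the parameters of an extreme value law rather than those of the underlying dynamics. We know of no earlier result giving the dependence of the optimal error on the window length, or a lower bound for the threshold method of \cite{BDGMR}.

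Our purpose is to determine how far the results of \cite{BDGMR} can be improved. The answer depends on the ratio $\tau$ of the window length to the relaxation time. Compactness can be relaxed to $n\tau\to\infty$ and $\log(\e+\tau)=o(n^{1/4})$, and no estimator can go further. For short windows the threshold method stops much earlier, at $\tau$ of order $n^{-1/4}$, and loses a factor $\tau^{-2}$ on the volatility. For long windows the obstruction also affects the heat wave probability.

In both regimes, a change of $\tau$ can be almost cancelled by a change of location and scale. A similar cancellation makes the skew-normal family singular \cite{Azz,RCBR}. For long windows, the supremum is asymptotically Gumbel \cite{DE}, and what survives the cancellation is the penultimate shape correction of Fisher and Tippett \cite{FT}. The main difficulty is to carry this cancellation over to the dependent sequence of suprema, for all $n$. We do so by an integration by parts, in the spirit of \cite{Gob}, along a vector field that moves the endpoint of a window only when it is close to a supremum.

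Section 2 describes the problem and states the results. Section 3 gathers the estimates on the law of the suprema. Section 4 applies them to estimation and to risk measures.

\section{Estimation Problem}

We keep the model of \cite{BDGMR}. For $\theta=(\beta,\mu,l)$ with $\beta,l>0$ and $\mu\in\R$,
\[
\dd X_t=l\beta(\mu-X_t)\dd t+\sqrt\beta\dd B_t,\qquad X_0\sim\mathcal N\Big(\mu,\frac1{2l}\Big),
\]
where $X_0$ is independent of the Brownian motion $B$. The step $h>0$ is known. The data are $S=(S_1,\dots,S_n)$, where $S_i$ is the supremum of $X$ on $[(i-1)h,ih]$. Put
\[
\sigma=(2l)^{-1/2},\qquad \tau=l\beta h,\qquad\text{so that}\qquad \beta=2\sigma^2\tau/h .
\]
The process $U_t=(X_{t/(l\beta)}-\mu)/\sigma$ is the stationary solution of $\dd U=-U\dd t+\sqrt2\dd W$. Thus $S_i=\mu+\sigma M_i$, where $M_i$ is the supremum of $U$ on the $i$th window $[(i-1)\tau,i\tau]$. We write $\TV_n(\theta,\theta')$ for the total variation distance between the laws of $S$ under $\theta$ and $\theta'$.

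The errors of an estimator $\widehat\theta$ are measured by
\[
d_\beta=|\log(\widehat\beta/\beta)|,\qquad d_\mu=|\widehat\mu-\mu|/\sigma,\qquad d_l=|\log(\widehat l/l)|.
\]
The symbol $\bullet$ stands for any of $\beta,\mu,l$. With $\Lambda=\log(\e+\tau)$, define
\[
R_\beta(\tau)=\Lambda^2,\qquad R_\mu(\tau)=\tau^{-1/2}+\Lambda^{3/2},\qquad R_l(\tau)=\tau^{-1/2}+\Lambda .
\]

\begin{theorem}[Optimal rates]\label{th:main}
\textup{(i)} There is a universal $c>0$ with the following property. For every $\theta_0$, every $n\geq R_l(\tau_0)^2$ and every $\bullet$, there is $\theta_1$ with $0\leq\log(\tau_1/\tau_0)\leq\frac1{10}\log(\e+\tau_0)$ such that every estimator based on $S$ satisfies
\[
\max_{\theta\in\{\theta_0,\theta_1\}}\P_\theta\big(d_\bullet\geq cR_\bullet(\tau_0)/\sqrt n\big)\geq\tfrac14 .
\]
\textup{(ii)} There is an estimator with the following property. For every $\delta>0$ there is $C_\delta$, depending only on $\delta$, such that for every $\theta$, every $n\geq C_\delta R_l(\tau)^2$ and every $\bullet$,
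\[
\P_\theta\big(d_\bullet\leq C_\delta R_\bullet(\tau)/\sqrt n\big)\geq1-\delta .
\]
\end{theorem}

\begin{corollary}\label{cor:range}
Let $0<\tau_n^-\leq1$ and $\tau_n^+\geq2$. There is an estimator for which $d_\beta+d_\mu+d_l\to0$ in probability, uniformly on $\{\theta:\tau_n^-\leq\tau\leq\tau_n^+\}$, if and only if $n\tau_n^-\to\infty$ and $\log\tau_n^+=o(n^{1/4})$.
\end{corollary}

Now fix deterministic thresholds $s_1<\dots<s_q$, and let $F_n^*$ be the empirical cdf of the suprema. A \emph{threshold estimator} is any function of $(F_n^*(s_j))_{j\leq q}$. One example is the least squares estimator of \cite{BDGMR}, which minimizes
\[
Q_n(\theta)=\sum_{j=1}^q\big[\Psi_j(\theta)-F_n^*(s_j)\big]^2,\qquad \Psi_j(\theta)=\P_\theta(S_1\leq s_j).
\]
We extend $\Psi$ to $\tau=0$ by the Gaussian cdf, and we put
\[
R_\beta^*(\tau)=\tau^{-2},\qquad R_\mu^*(\tau)=\tau^{-3/2},\qquad R_l^*(\tau)=\tau^{-1}.
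\]

\begin{theorem}[Threshold estimators]\label{th:counts}
Let $\mathcal K\subset\R\times(0,\infty)$ be a compact rectangle with nonempty interior. There are $c,C,\tau_*>0$, depending on $\mathcal K$ and the thresholds, such that the following holds.

\noindent\textup{(i)} If $0<\tau_0\leq\tau_*/3$ and $n\geq C/\tau_0$, every threshold estimator satisfies, for every $\bullet$,
\[
\sup_{(\mu,l)\in\mathcal K,\ \tau_0\leq\tau\leq3\tau_0}\P_\theta\big(d_\bullet\geq cR_\bullet^*(\tau_0)\min(n^{-1/2},\tau_0^2)\big)\geq\tfrac12 .
\]
\textup{(ii)} Let $q\geq3$ and let $\widehat\theta$ minimize $Q_n$ on $\{(\mu,l)\in\mathcal K,\ 0\leq\tau\leq\tau_*\}$. For every $\delta>0$ there is $C_\delta$ such that, for every $\theta$ in this set with $\tau>0$, every $n\geq C_\delta\tau^{-4}$ and every $\bullet$,
\[
\P_\theta\big(d_\bullet\leq C_\delta R_\bullet^*(\tau)/\sqrt n\big)\geq1-\delta .
\]
\end{theorem}

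\begin{remark}
Part \textup{(i)} shows that the loss for short windows cannot be repaired by weighting $Q_n$ or by changing the criterion. It concerns deterministic thresholds, as does the consistency result of \cite{BDGMR}. It does not cover thresholds chosen as empirical quantiles, which are used in the simulations of that paper.
\end{remark}

Finally, fix an integer $\Delta\geq1$. In the second definition used in \cite{BDGMR}, a heat wave is a run of $\Delta$ windows during which $X$ stays above a level $b$. The probability that one occurs on $\Delta$ given consecutive windows is
\[
\pi_\theta(b)=\P_\theta\Big(\inf_{0\leq t\leq\Delta h}X_t\geq b\Big).
\]

\begin{theorem}[Heat waves]\label{th:heat}
For every $\delta>0$ there are $C$ and $T$, depending on $\delta$ and $\Delta$, such that for every $\theta_0$ with $\tau_0\geq T$ one can find $\theta_1$ and a level $b$ with
\[
\pi_{\theta_0}(b)\geq1-\delta,\qquad\pi_{\theta_1}(b)\leq\delta,\qquad\TV_n(\theta_0,\theta_1)\leq\frac{C\sqrt n}{(\log\tau_0)^2}\quad\text{for all }n.
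\]
\end{theorem}

The level $b$ lies near the typical infimum over $\Delta$ windows, which is where $\pi_\theta$ passes from $1$ to $0$. For long windows this is below the mean.

\section{Theoretical Tools}

We write $\varphi$ and $\Phi$ for the standard normal density and cdf, and $F(s,\tau)=\P(M_1\leq s)$. The mean, standard deviation and skewness of $M_1$ are $m(\tau)$, $\varsigma(\tau)$ and $\gamma(\tau)$. We put $N_i=(M_i-m)/\varsigma$ and $\rho(\tau)=\E[N_1N_2]$. Positive constants $c,C$ may change from line to line.

The maximal correlation between $(U_u)_{u\leq t}$ and $(U_u)_{u\geq t+r}$ is $\e^{-r}$. This is the mixing property used in \cite{BDGMR}, and it follows from the Markov property and the spectral gap. Hence, if each $\eta_i$ is a function of the path on the windows $i-k,\dots,i+k$, then
\begin{equation}\label{eq:mix}
\Var\sum_i\eta_i\leq C_k(1+1/\tau)\sum_i\Var\eta_i .
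\end{equation}

\subsection{Derivative of the law of the suprema}

Let $Y_i=U_{i\tau}$. Write the density of $(Y_0,Y_1,M_1)$ on $\{x,y<s\}$ as $\varphi(x)\varphi(y)\kappa(x,y,s,\tau)$.

Consider a $C^1$ curve $(\theta_t)$ with $\tau_t=\tau_0\e^t$, and the affine function $v(s)=-(\dot\mu_t+s\dot\sigma_t)/\sigma_t$. Let $\underline M_i=\min(M_i,M_{i+1})$ for $0<i<n$, with $\underline M_0=M_1$ and $\underline M_n=M_n$. Define
\[
V_i=v(\underline M_i)\,(1-\underline M_i+Y_i)_+,\qquad D_i=\tau\partial_\tau+v(M_i)\partial_s+V_{i-1}\partial_x+V_i\partial_y,
\]
\begin{equation}\label{eq:H}
H_t=\sum_{i=1}^n\big[v'+D_i\log\kappa(Y_{i-1},Y_i,M_i,\tau)\big]+\sum_{i=0}^n\big[v(\underline M_i)\ind_{\underline M_i-Y_i<1}-Y_iV_i\big].
\end{equation}
Derivatives of expectations are understood almost everywhere; the functions concerned are locally absolutely continuous.

\begin{proposition}\label{pr:score}
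For every polynomial $f$, we have $\frac{\mathrm d}{\mathrm dt}\E_{\theta_t}f(S)=\E_{\theta_t}[f(S)H_t]$. In particular $\E_{\theta_t}H_t=0$. Moreover,
\[
\TV_n(\theta_0,\theta_t)\leq\int_0^t\big(\E_{\theta_u}H_u^2\big)^{1/2}\dd u .
\]
\end{proposition}

The proof uses a rough moment bound for the four operators
\begin{equation}\label{eq:ops}
\tau\partial_\tau,\qquad\partial_x+\partial_y+\partial_s,\qquad(s-x)\partial_x,\qquad(s-y)\partial_y .
\end{equation}

\begin{lemma}\label{le:rough}
The function $\kappa$ is positive and $C^1$ on $\{x,y<s,\ \tau>0\}$. For each operator $D$ in \eqref{eq:ops} and each $1\leq p<\infty$,
\[
\|D\log\kappa(Y_0,Y_1,M_1,\tau)\|_p+\Big\|\sup_{[0,\tau]}|U|\Big\|_p\leq C_p(1+\tau)^3 .
\]
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the law of $x+\sqrt2W$ on $[0,\tau]$, with an independent starting point $x\sim\mathcal N(0,2)$. By Girsanov's theorem,
\begin{equation}\label{eq:gir}
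\frac{\mathrm d\P}{\mathrm d\mathbb Q}=\sqrt2\exp\Big(\frac\tau2-\frac{U_\tau^2}4-\frac14\int_0^\tau U_u^2\dd u\Big)\leq\sqrt2\,\e^{\tau/2}.
\end{equation}
Let $t_1=\alpha\tau$ be the time of the maximum, and put $t_2=\tau-t_1$, $g_1=s-x$, $g_2=s-y$. We use the decomposition of Brownian motion at its maximum (see \cite{AGP}). Under $\mathbb Q$, the triple $(\alpha,g_1,g_2)$ is independent of $x$ and has density
\begin{equation}\label{eq:levy}
\tau\prod_{j=1}^2g_j(4\pi t_j^3)^{-1/2}\e^{-g_j^2/(4t_j)}.
\end{equation}
Given this triple, the two pieces of $s-U$, read from the maximum, are independent three-dimensional Bessel bridges. After rescaling time to $u\in[0,1]$, they can be written $|ug_j\mathbf e+\sqrt{2t_j}\,b_j(u)|$. Here $\mathbf e$ is a unit vector, and $b_1,b_2$ are independent standard Brownian bridges in $\R^3$, independent of $(x,\alpha,g_1,g_2)$. We define $\P$ on this larger space by \eqref{eq:gir}.

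Let $Z=x^2+\sum_j(g_j^2/t_j+\sup|b_j|^2)$. Its law under $\mathbb Q$ does not depend on $\tau$ and has an exponential tail. Thus $\P(Z>z)\leq C\e^{\tau/2-cz}$, and $\|Z\|_p\leq C_p(1+\tau)$. Also $\sup|U|^2\leq C(1+\tau)Z$.

Take Lebesgue measure and the bridge laws as reference measures. The $\P$-density of $(s,g_1,g_2,\alpha,b_1,b_2)$ is then the product of \eqref{eq:gir}, \eqref{eq:levy} and the density of $x=s-g_1$. In these coordinates the operators \eqref{eq:ops} are $\tau\partial_\tau$, $\partial_s$ and $-g_j\partial_{g_j}$. Each maps the rescaled path to a function bounded by $C\sqrt{(1+\tau)(1+Z)}$. It therefore maps the logarithm of the density to a quantity bounded by $C(1+\tau)^2(1+Z)$.

We may differentiate under the integral in $(\alpha,b_1,b_2)$, because the factors $\e^{-g_j^2/(4t_j)}$ give domination locally in $g_j>0$. So $D\log(\varphi(x)\varphi(y)\kappa)$ is the conditional expectation of that quantity given $(x,y,s)$. The term $D\log(\varphi(x)\varphi(y))$ obeys the same bound, and the lemma follows.
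\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:score}]
Since $Y_i\leq\underline M_i\leq M_i$, we have
\[
|V_i-v(M_i)|\leq(|v(\underline M_i)|+|v'|)(M_i-Y_i),
\]
and likewise for $V_{i-1}$. Hence $D_i$ is a combination of the operators \eqref{eq:ops}, with coefficients bounded by
\begin{equation}\label{eq:coef}
(1+|v(0)|+|v'|)\,(1+|Y_{i-1}|+|Y_i|+|M_i|).
\end{equation}
By Lemma \ref{le:rough}, $H_t$ has all moments, locally uniformly in $t$.

The density of $(Y_0,\dots,Y_n,M_1,\dots,M_n)$ is $\Pi=\prod_{i=0}^n\varphi(y_i)\prod_{i=1}^n\kappa(y_{i-1},y_i,s_i,\tau)$, on the domain $\{y_i<\underline s_i\text{ for all }i\}$. Let $\mathbf V$ be the locally Lipschitz vector field with component $V_i$ along $y_i$ and component $v(s_i)$ along $s_i$. Take $f$ smooth with compact support and put $\tilde f(s)=f(\mu_t+\sigma_ts)$. As $\tilde f$ does not depend on $y$,
\[
\frac{\mathrm d}{\mathrm dt}\int\tilde f\,\Pi=\int\big(\tilde f\,\tau\partial_\tau\Pi-\Pi\,\mathbf V\cdot\nabla\tilde f\big)=\int\tilde f\,\big(\tau\partial_\tau\Pi+\operatorname{div}(\Pi\mathbf V)\big)=\int\tilde fH_t\,\Pi .
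\]
To justify the integration by parts, insert a cutoff in each gap $\underline s_i-y_i$. Near a zero gap, $\mathbf V\cdot\nabla(\underline s_i-y_i)=v(\underline s_i)(\underline s_i-y_i)$, so the error tends to zero by dominated convergence. There is no contribution from $y_i\to-\infty$, where $V_i=0$.

Integrating in $t$ and taking the supremum over $|f|\leq1$ gives the bound on $\TV_n$. The integrated identity extends to polynomials by truncation.
\end{proof}

\subsection{Long windows}

Here $\tau\to\infty$ and $L=\log\tau$. Let $\psi_p$ be the solution of $\psi''-x\psi'=p\psi$ with polynomial growth at $-\infty$, which is a Hermite function (see \cite{APP}). For complex $|p|\leq1/2$ we normalize it as
\[
\psi_p=1+pA_p,\qquad A_p(x)=c_p\int_0^\infty u^{p-1}(\e^{xu}-1)\e^{-u^2/2}\dd u,\qquad c_p=\frac{2^{-p/2}}{\Gamma(1+p/2)}.
\]
In the strip $|\Im x|\leq2$ we have $A_p(x)=O(1+|x|)$ when $\Re x$ is bounded above. Laplace's method gives, uniformly in $p$,
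\begin{equation}\label{eq:A}
A_p(x)=c_p\,\frac{x^{p-1}}{\varphi(x)}\big(1+O(|x|^{-2})\big),\qquad\Re x\to+\infty .
\end{equation}
By Rouch\'e's theorem, for $s$ in the strip with $\Re s$ large, $p\mapsto\psi_p(s)$ has exactly one zero $-\nu(s)$ in the disc. The function $\nu$ is holomorphic and $\nu(s)=s\varphi(s)(1+O(|s|^{-2}))$. By Cauchy's estimates, $\lambda=-\log\nu$ satisfies on the real axis
\begin{equation}\label{eq:lambda}
\lambda'=s+O(s^{-1}),\quad\lambda''=1+O(s^{-2}),\quad\lambda'''=O(s^{-2}),\quad(1/\lambda')''=2s^{-3}+O(s^{-4}).
\end{equation}
Let $\mathcal A_s=-\partial^2+x\partial$ on $L^2((-\infty,s),\varphi)$, with a Dirichlet condition at $s$. By the min-max principle, its second eigenvalue is at least the second eigenvalue on the whole line, which is $1$. So $\nu(s)$ is its lowest eigenvalue, and $F(s,\tau)\leq\e^{-\tau\nu(s)}$.

Define $a=a(\tau)$ by $\tau\nu(a)=1$, so that $a\sim\sqrt{2L}$. Put
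\[
J=[a-1,L],\qquad z(s)=\lambda(s)-L,\qquad\kappa_0(s,\tau)=\partial_s\e^{-\tau\nu(s)}=\lambda'(s)\exp(-z-\e^{-z}).
\]
On $J$ we have $\tau\nu\leq\e^{2a}=\tau^{o(1)}$. We choose the curve $(\theta_t)$ for which $v$ is the tangent line to $1/\lambda'$ at $a(\tau_t)$. Thus
\begin{equation}\label{eq:curve}
\tau_t=\tau_0\e^t,\qquad\frac{\dot\sigma}\sigma=-v'\sim\frac1{2L},\qquad\frac{\dot\mu}\sigma=-v(0)\sim-\sqrt{\frac2L}.
\end{equation}

\begin{proposition}\label{pr:long}
As $\tau\to\infty$, the following statements hold.
\begin{enumerate}
\item[\textup{(a)}] Along \eqref{eq:curve}, $\E H_t^2\leq Cn/L^4$ for all $n\geq1$, with a universal $C$.
\item[\textup{(b)}] The variables $z(M_1)$ and $a(M_1-a)$ converge in law to a standard Gumbel variable, the second with all its moments. Moreover $\rho(\tau)\to0$.
\item[\textup{(c)}] We have $\mathrm dm/\mathrm dL=O(L^{-1/2})$ and $\mathrm d\log\varsigma/\mathrm dL=O(L^{-1})$, and $L^2\,\mathrm d\gamma/\mathrm dL$ has a finite positive limit.
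\end{enumerate}
\end{proposition}

We begin by comparing $\kappa$ with $\kappa_0$ on the sets
\[
G_1=\{s\in J,\ -L\leq x,y<s,\ |x-y|\geq\e^{-L^2}\},\qquad G_0=G_1\cap\{|x|,|y|\leq a/2\}.
\]

\begin{lemma}\label{le:spec}
The triple $(Y_0,Y_1,M_1)$ lies outside $G_1$ with probability $O(\tau^{-k})$ for every $k$, and outside $G_0$ with probability at most $\tau^{-1/4+o(1)}$. On $G_1$, $|D\log\kappa|\leq\tau^{o(1)}$ for each $D$ in \eqref{eq:ops}. On $G_0$, the function $\log(\kappa/\kappa_0)$ and its images under $\partial_x,\partial_y,\partial_s,\tau\partial_\tau$ are $O(\tau^{-1/2})$.
\end{lemma}

\begin{proof}
We have $F(a-1,\tau)\leq\exp(-\e^{a/2})$. A union bound over unit time intervals gives $\P(M_1>L)\leq C\tau\e^{-cL^2}$. The remaining probability estimates concern only the Gaussian pair $(Y_0,Y_1)$, and use $\e^{-a^2/8}=\tau^{-1/4+o(1)}$.

\emph{Step 1: Laplace inversion.} For $p>0$, the kernel of $(\mathcal A_s+p)^{-1}$ with respect to $\varphi(y)\dd y$ is $\psi_p(x)\psi_p(y)\int_{x\vee y}^s(\varphi\psi_p^2)^{-1}$. Differentiation in $s$ gives the classical formula (see \cite{CFS})
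\[
\int_0^\infty\e^{-p\tau}\kappa\dd\tau=\frac{u_p(x)u_p(y)}{\varphi(s)},\qquad u_p=\frac{\psi_p}{\psi_p(s)}=1-p(\mathcal A_s+p)^{-1}1 .
\]
Let $\mathcal C=\{-\frac12+r\e^{\pm3\pi i/4}:r\geq0\}$. On $\mathcal C$, and to its right when $|p|\geq1$, the distance from $-p$ to the spectrum is at least $c(1+|p|)$. Hence $\|u_p\|_{L^2(\varphi)}\leq C$ there. The equation $u_p''=xu_p'+pu_p$, used on $[x-1,x]$, then gives
\[
|u_p(x)|+|u_p'(x)|\leq(1+|p|)^C\e^{CL^2},\qquad-L\leq x\leq s,\ s\in J .
\]
Also $\partial_su_p(x)=-u_p(x)u_p'(s)$. Since the growth in $p$ is polynomial, we can move the inversion contour to $\mathcal C$. We cross only the pole $-\nu$. So $\kappa=\kappa_1+\kappa_2$, where $\kappa_1$ is the residue, and $\kappa_2$ and its first derivatives are $O(\e^{-\tau/2+CL^2})$ on $G_1$.

Put $e_k(x)=\partial_p^k\psi_p(x)|_{p=-\nu(s)}$, leaving the dependence on $s$ implicit. The residue is
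\begin{equation}\label{eq:res}
\kappa_1=\frac{\e^{-\tau\nu}}{\varphi(s)e_1(s)^2}\big[e_0(x)w(y)+w(x)e_0(y)\big],\qquad w(x)=\frac12\Big(\tau-\frac{e_2(s)}{e_1(s)}\Big)e_0(x)+e_1(x).
\end{equation}

\emph{Step 2: the set $G_0$.} Let $\bar A(x)=L+\e^{x_+^2/2}/(1+x_+)$. For $|p|\leq1/L$, we have $|A_p|\leq C\bar A(x)$ on the complex disc of radius $1/L$ around any $x\in[-L,L]$. Also $\nu(s)\bar A(x)\leq C$ for $x\leq s$. It follows that
\begin{equation}\label{eq:ek}
\begin{gathered}
e_0(x)=1+O(\nu\bar A(x)),\qquad e_1(x)=A_{-\nu}(x)+O(L\nu\bar A(x)),\\
\nu e_1(s)=1+O(L\nu),\qquad e_2(s)/e_1(s)=O(L).
\end{gathered}
\end{equation}
Differentiating $\psi_{-\nu(s)}(s)=0$ gives $-\nu'=\nu A_{-\nu}'(s)/e_1(s)$. Moreover $A_0'=\Phi/\varphi$, and $A_{-\nu}'-A_0'=O(L^2)$ on $[-L,s]$. Therefore
\begin{equation}\label{eq:pref}
\frac1{\varphi(s)e_1(s)^2}=-\nu'(s)\big(1+O(L^2\nu)\big).
\end{equation}
Both \eqref{eq:ek} and \eqref{eq:pref} remain true when $x$ and $s$ move in complex discs of radius $c/L$. Each derivative in $x$ or $s$ thus costs at most a factor $CL$.

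On $G_0$ we have $\bar A\leq\tau^{1/4+o(1)}$ and $\nu\leq\tau^{-1+o(1)}$. So $\kappa_1/\kappa_0-1$ and its derivatives in $x,y,s$ are $O(\tau^{-3/4+o(1)})$. The same holds for $\tau\partial_\tau$, since $\kappa_1/\kappa_0$ is affine in $1/\tau$ with slope $O(\bar A(x)+\bar A(y))$.

\emph{Step 3: the set $G_1$.} We have $e_0(x)=\nu(A_{-\nu}(s)-A_{-\nu}(x))$. The derivative $A_{-\nu}'$ is positive, and it is at least $cs/\nu$ on $[s-1/s,s]$. Hence $e_0(x)\geq c\min(1,s-x)$. As a function of $(x,s)$, $e_0$ vanishes on the diagonal, and its derivatives of order at most two are $O(L^2)$. Thus $|De_0|\leq L^C\min(1,s-x)$, and $|D\log e_0|\leq L^C$, for each $D$ in \eqref{eq:ops}.

Next, $w(x)\geq c(\bar A(x)+\tau e_0(x))$. Indeed, if $x\geq a/2$ then $e_1(x)\geq c\bar A(x)$ by \eqref{eq:A} and \eqref{eq:ek}. If $x\leq a/2$, then $e_0(x)\sim1$ and $w(x)\sim\tau/2$. On the other hand, $|\partial_xw|+|\partial_sw|\leq L^C(1+\tau\nu)\bar A(x)$ and $\tau\partial_\tau w=\tau e_0/2$. So $|D\log w|\leq\tau^{o(1)}$.

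By \eqref{eq:pref}, the prefactor in \eqref{eq:res} obeys the same bound. All the factors are positive, so $|D\log\kappa_1|\leq\tau^{o(1)}$. Finally, $\max(s-x,s-y)\geq\e^{-L^2}$ on $G_1$, which gives $\kappa_1\geq\exp(-\tau^{o(1)})$. The remainder $\kappa_2$ is therefore negligible, here and in Step 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:long}]
(a) Put $\xi=v'+(\tau\partial_\tau+v\partial_s)\log\kappa_0$ on $J$, and $\xi=0$ elsewhere. With $r=v-1/\lambda'$, direct differentiation gives
\[
\xi=r'+r\lambda''/\lambda'-r\lambda'(1-\e^{-z}).
\]
Our choice of $v$ means that $r(a)=r'(a)=0$. By \eqref{eq:lambda}, on $J$ we have $|r|\leq C(s-a)^2/a^3$, $|r'|\leq C|s-a|/a^3$ and $|z|\geq cs|s-a|$. Hence
\begin{equation}\label{eq:xi}
a^4|\xi|\leq C\big(|z|+z^2(1+\e^{-z})\big),\qquad a^4\xi\to\xi_\infty(z):=z^2(1-\e^{-z})-2z\quad\text{for fixed }z .
\end{equation}
In particular $\sup|\xi|\leq\tau^{o(1)}$. Under the density $\kappa_0$, the variable $z$ has the Gumbel density. So Lemma \ref{le:spec} gives $\E\xi(M_1)^2\leq Ca^{-8}+\tau^{-1/5}\leq CL^{-4}$.

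Compare the $i$th term of the first sum in \eqref{eq:H} with $\xi(M_i)$. The difference is $O(L\tau^{-1/2})$ on $G_0$. By \eqref{eq:coef}, it is at most $\tau^{o(1)}$ on $G_1\setminus G_0$. Outside $G_1$, Lemma \ref{le:rough} and H\"older's inequality make its $L^2$ norm smaller than any power of $1/\tau$. The difference is thus $O(\tau^{-1/10})$ in $L^2$.

The $i$th term of the second sum is bounded by $C(1+Y_i^2)$. It vanishes when the adjacent windows are in $G_0$, so it is also $O(\tau^{-1/10})$ in $L^2$. Since $\E H_t=0$, inequality \eqref{eq:mix} proves (a).

(b) By Lemma \ref{le:spec}, the law of $(Y_0,M_1)$ is within $O(\tau^{-1/5})$, in total variation, of the product measure $\varphi(x)\kappa_0(s)\ind_J(s)\dd x\dd s$. On $J$ we have $a|s-a|\leq\min(C|z|,L^2)$, and $a(s-a)\to z$ for fixed $z$. Outside $J$ we use Lemma \ref{le:rough} as above. This gives the convergence in law and of the moments.

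By reversibility and the Markov property, $\rho=\Cov(N_1,\E[N_1\mid Y_0])$. Both variables are bounded in $L^4$, and their joint law approaches a product law in total variation. So $\rho\to0$.

(c) Apply Proposition \ref{pr:score}, with $n=1$, to the mean, variance and skewness of $S_1$. With $P(N)=N^3-3N-\frac32\gamma N^2$, we get
\[
\frac{\mathrm dm}{\mathrm dL}=v(m)+\varsigma\,\E[N_1H_t],\qquad\frac{\mathrm d\log\varsigma}{\mathrm dL}=v'+\frac12\E[N_1^2H_t],\qquad\frac{\mathrm d\gamma}{\mathrm dL}=\E[P(N_1)H_t].
\]
The first two claims follow from (a), (b) and \eqref{eq:curve}.

For the third, let $Z$ be a Gumbel variable with density $g$, standard deviation $\varsigma_\infty$ and skewness $\gamma_\infty$. Let $N$ be its standardization, and use $\gamma_\infty$ in $P$. We have $H_t=\xi(M_1)+O(\tau^{-1/10})$ in $L^2$, and $\xi_\infty g=-(z^2g)'$. By \eqref{eq:xi}, dominated convergence and an integration by parts,
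\[
a^4\frac{\mathrm d\gamma}{\mathrm dL}\to\E[P(N)\xi_\infty(Z)]=\frac3{\varsigma_\infty}\E\big[Z^2(N^2-\gamma_\infty N-1)\big]=3\varsigma_\infty\E\big[(N^2-\gamma_\infty N-1)^2\big]>0 .
\]
The last equality holds because $N^2-\gamma_\infty N-1$ is orthogonal to $1$ and to $N$.
\end{proof}

\subsection{Short windows}

Put $\eps=\sqrt\tau$, $k_1=2/\sqrt\pi$, $m_0(\eps)=k_1(\eps-\eps^3/12)$ and $\varsigma_0(\eps)=1+(1-k_1^2)\eps^2/2$.

\begin{proposition}\label{pr:short}
For $x$ in a bounded interval, $F(x,\eps^2)$ extends analytically in $(x,\eps)$ to a neighbourhood of $\eps=0$, and
\[
F\big(m_0(\eps)+\varsigma_0(\eps)x,\eps^2\big)=\Phi(x)-\frac{k_3}6(x^2-1)\varphi(x)\,\eps^3+O(\eps^4),\qquad k_3=\frac{16-5\pi}{\pi^{3/2}}>0 .
\]
\end{proposition}

\begin{proof}
Let $Q(\eps)=\sqrt{\tanh(\eps^2/2)}=\eps/\sqrt2+O(\eps^5)$, which is analytic near $0$. We have $\P(U_{\eps^2}>x\mid U_0=x)=\Phi(-xQ(\eps))$. Owen's formula for bivariate normal probabilities \cite{Owe} gives
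\[
B(\eps):=2\P(U_0<x<U_{\eps^2})=\frac2\pi\int_0^{Q(\eps)}\frac{\e^{-x^2(1+u^2)/2}}{1+u^2}\dd u=k_1\varphi(x)\Big(\eps-\frac{2+x^2}{12}\eps^3\Big)+O(\eps^5).
\]
Put $f(\eps)=\Phi(x)-F(x,\eps^2)$. Condition the event $\{U_0<x<U_{\eps^2}\}$ on the hitting time of $x$ and integrate by parts. This gives
\[
f(\eps)=B(\eps)+\eps\int_0^1f\big(\eps\sqrt{1-u^2}\big)K(\eps u)\dd u,\qquad K(\eps)=2\partial_\eps\Phi(xQ(\eps))=\frac x{\sqrt\pi}+O(\eps^2).
\]
For small $|\eps|$ the right side is a contraction, both on bounded real functions and on bounded holomorphic functions of $(x,\eps)$. Hence $f$ is analytic. Identifying coefficients, we find
\[
F(x,\eps^2)=\Phi(x)-\varphi(x)\Big[k_1\eps+\frac x2\eps^2+\frac{k_1}{12}(x^2-2)\eps^3\Big]+O(\eps^4).
\]
Now replace $x$ by $m_0+\varsigma_0x$. The terms in $\eps$ and $\eps^2$ cancel. The coefficient of $\eps^3$ is $-(k_1^3/3-5k_1/12)(x^2-1)\varphi(x)$, and $k_1^3/3-5k_1/12=k_3/6$.
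\end{proof}

Close means do not by themselves make the laws of the counts $\mathbf F=(nF_n^*(s_j))_{j\leq q}$ hard to distinguish. We must also show that these laws are spread over the lattice. To do this we extract uniform components, a variant of the Bernoulli part method \cite{DM}.

\begin{proposition}\label{pr:anti}
There is $C$ such that, for $(\mu,l)\in\mathcal K$, $\tau\leq1/20$, $n\geq C/\tau$ and every finite $A\subset\mathbb Z^q$,
\[
\P_\theta(\mathbf F\in A)\leq\tfrac18+C|A|(\tau/n)^{q/2}.
\]
\end{proposition}

\begin{proof}
The levels $x_j=(s_j-\mu)/\sigma$ are bounded and are at least $4\delta$ apart, for some $\delta>0$ that is uniform on $\mathcal K$. Group the windows into blocks of $\lceil1/\tau\rceil$, so that each block has duration $T\in[1,2]$. Given the values of $U$ at their endpoints, the blocks are independent bridges. A block has \emph{type} $j$ if it starts at some $x\in[x_j-2\delta,x_j-\delta]$ and ends at some $y\in[x_j+\delta,x_j+2\delta]$.

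In such a block, let $t$ and $t+u$ be the first and last visits to $x_j$. On the event that the path stays in $I=(x_j-3\delta,x_j+3\delta)$, the pair $(t,u)$ has density
\[
h_x(t)\,p^I_u(x_j,x_j)\,h_y(T-t-u)/p_T(x,y).
\]
Here $p$ and $p^I$ are the free and killed transition densities with respect to $\varphi$, and $h_x$ is the density of the time needed to hit $x_j$ from $x$ before leaving $I$. This follows from the strong Markov property and reversibility. Given $(t,u)$, the middle piece is a bridge from $x_j$ to $x_j$ conditioned to stay in $I$, and its law depends on $u$ but not on $t$.

By positivity and compactness, the displayed density is bounded below on $[\frac14,\frac12]\times[\frac18,\frac14]$. Let $i_0=\lceil1/(4\tau)\rceil$ and $k=\lfloor1/(5\tau)\rfloor$. We can therefore \emph{mark} each block of type $j$ with a fixed positive probability, in such a way that a marked block stays in $I$ and has
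\[
t=(i_0+G+\omega)\tau .
\]
Here $G$ is uniform on $\{0,\dots,k-1\}$ and is independent of $\omega\in[0,1)$ and the middle piece.

In a marked block, the first $i_0+G$ suprema are at most $x_j$. Windows that end after $t+u$ have suprema above $x_j$. For the other windows, the comparison with $x_j$ is determined by $\omega$ and the middle piece. So the block contributes $G$, plus a quantity independent of $G$, to $\mathbf F_j$. Its contributions to the other coordinates are constant.

The number $n_j$ of marked blocks of type $j$ has mean at least $cn\tau$, and variance at most $Cn\tau$ by \eqref{eq:mix}. If $n\tau$ is large, then with probability at least $7/8$ all the $n_j$ exceed $cn\tau/2$. Condition on the endpoints, the marks, the path outside the marked blocks, and the variables $\omega$ and middle pieces of the marked blocks. The $\mathbf F_j$ are then independent, and $\mathbf F_j$ is a translate of a sum of $n_j$ independent copies of $G$.

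We have $|\E\e^{i\zeta G}|\leq(1+ck^2\zeta^2)^{-1/2}$ for $|\zeta|\leq\pi$. By Fourier inversion, every conditional atom of $\mathbf F_j$ is at most $C/(k\sqrt{n_j})\leq C\sqrt{\tau/n}$. Multiplying over $j$ finishes the proof.
\end{proof}

\section{Applications to Estimation and Risk Measures}

\subsection{Lower bound for all estimators}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
It is enough to find $\theta_1$ with $\TV_n(\theta_0,\theta_1)\leq1/2$, whose $\bullet$-coordinate is separated from that of $\theta_0$ by a constant times $R_\bullet(\tau_0)/\sqrt n$, and with $\sigma_1$ comparable to $\sigma_0$. For small $c$ the two success events are then disjoint, so one of them has probability at most $3/4$ under its own parameter. Fix a large universal $T$, and then a small $c_0>0$.

Suppose that $\tau_0\geq T$, and let $L=\log\tau_0$. By Propositions \ref{pr:score} and \ref{pr:long}, the curve \eqref{eq:curve} satisfies
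\begin{equation}\label{eq:tv}
\TV_n(\theta_0,\theta_t)\leq Ct\sqrt n/L^2\qquad\text{for all }t\geq0,\ n\geq1 .
\end{equation}
Take the point of the curve at $t=c_0L^2/\sqrt n$. Since $n\geq L^2$, we have $t\leq c_0L$. By \eqref{eq:curve}, $\sigma$ stays comparable to $\sigma_0$, and $\log\beta$, $\mu/\sigma_0$ and $\log l$ move by at least $t$, $ct/\sqrt L$ and $ct/L$. These are the three required separations.

Suppose now that $\tau_0\leq T$. For $\beta$, keep $\mu$ and $\sigma$ fixed, so that $v=0$. Then $H_t$ is the sum of the terms $\tau\partial_\tau\log\kappa$. These are martingale differences, because $\int\varphi(y)\kappa\dd y\dd s=1$. Lemma \ref{le:rough} gives $\E H_t^2\leq Cn$ for $t\leq1$, and we take $t=c_0/\sqrt n$.

For $\mu$ and $l$, keep $\beta$ fixed and replace $\mu$ by $\mu+\sigma t$, or $l$ by $l\e^t$, with $t\leq1$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws of the whole path on $[0,nh]$ is at most $C(1+n\tau_0)t^2$. Since $n\tau_0\geq1$, we can take $t=c_0(n\tau_0)^{-1/2}$ and apply Pinsker's inequality.
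\end{proof}

\subsection{A moment estimator}

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
Let $\bar S$, $\widehat s$ and $\widehat\gamma$ be the empirical mean, standard deviation and skewness. We shall define $\widehat\tau$, and then put
\[
\widehat\sigma=\widehat s/\varsigma(\widehat\tau),\qquad\widehat\mu=\bar S-\widehat\sigma m(\widehat\tau),\qquad\widehat l=1/(2\widehat\sigma^2),\qquad\widehat\beta=2\widehat\sigma^2\widehat\tau/h .
\]
The construction is equivariant, so we assume $\mu=0$ and $\sigma=1$. We write $O_P(x)$ for a quantity that is at most $C_\delta x$ with probability at least $1-\delta$, for every $\delta$, uniformly in $\tau$ and in $n\geq C_\delta R_l(\tau)^2$.

\emph{A coupling.} The process $Z^\eps_u=(U_{\eps^2u}-U_0)/\eps$ solves
\[
\dd Z^\eps=-(\eps U_0+\eps^2Z^\eps)\dd u+\sqrt2\dd\widetilde W,\qquad Z_0^\eps=0,
\]
for a Brownian motion $\widetilde W$. Use the same $U_0$ and $\widetilde W$ for all $\eps\geq0$. By Gronwall's lemma, $Z^\eps$ is Lipschitz in $\eps$ on bounded sets, in every $L^p$, for the supremum norm on $[0,2]$. Also $M_i=U_0+\eps\sup_{[i-1,i]}Z^\eps$. Hence $m$, $\varsigma$ and $G(\tau)=\E(M_2-M_1)^2/\tau$ are locally Lipschitz functions of $\eps\in[0,\infty)$, with $\varsigma(0)=1$ and $G(0)>0$.

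Together with Proposition \ref{pr:long} (b), this bounds each moment of $N_1$ uniformly in $\tau$. By \eqref{eq:mix}, the empirical moments and fixed-lag covariances of $(N_i)$ have errors $O_P(\omega_n)$, where $\omega_n=(n\min(\tau,1))^{-1/2}$.

\emph{Choice of a regime.} Let $r=2(1-\rho)=\tau G/\varsigma^2$. It is estimated with error $O_P(\omega_n)$ by $\widehat r=\widehat Q/\widehat s^2$, where $\widehat Q=\frac1{n-1}\sum_i(S_{i+1}-S_i)^2$. Choose $T_0$ so that $\sqrt r$ is an increasing bi-Lipschitz function of $\eps$ for $\tau\leq T_0$. By Proposition \ref{pr:long} (c), choose $T_1$ so that $\gamma$ is an increasing bi-Lipschitz function of $-1/\log\tau$ for $\tau\geq T_1$.

The function $r$ is continuous and tends to $0$ at $0$ and to $2$ at infinity. It lies strictly between these values, since $M_1\neq M_2$ with positive probability and $\rho>0$ by \eqref{eq:mehler} below. So there is a universal $\eta>0$ such that $r\leq2\eta$ implies $\tau<T_0$, and $r\geq2-2\eta$ implies $\tau>T_1$. Let $I\subset(0,\infty)$ be a compact interval containing $\{\eta/2\leq r\leq2-\eta/2\}$. We work on the event $|\widehat r-r|\leq\eta/2$. In each of the following cases, the true $\tau$ then lies in the interval that is searched.

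\emph{Case $\widehat r\leq\eta$.} Define $\widehat\tau\in[0,T_0]$ by $r(\widehat\tau)=\widehat r$. By the coupling, $(M_{i+1}-M_i)^2/\tau$ differs by $O(\sqrt\tau)$ in $L^2$ from the same quantity computed for $\sqrt2W$. The Brownian terms are $1$-dependent. Applying \eqref{eq:mix} to the differences gives
\[
\widehat Q=\tau G(\tau)\big(1+O_P(n^{-1/2})\big).
\]
Hence $\widehat r/r=1+O_P(\omega_n)$ and $\sqrt{\widehat\tau}-\sqrt\tau=O_P(n^{-1/2})$. So $d_\mu$ and $d_l$ are $O_P(\omega_n)$. The exact identity $\widehat\sigma^2\widehat\tau=\widehat Q/G(\widehat\tau)$ gives $d_\beta=O_P(n^{-1/2})$.

\emph{Case $\eta<\widehat r<2-\eta$.} Let $(h_j)$ be the orthonormal Hermite polynomials and $b_j(\tau)=\E[M_1h_j(U_0)]$. Reversibility and Mehler's formula give
\begin{equation}\label{eq:mehler}
\Gamma_k(\tau):=\Cov(M_1,M_{k+2})=\sum_{j\geq1}b_j^2\e^{-jk\tau},\qquad k\geq0 .
\end{equation}
For fixed noise, $M_1-\e^{-\tau}U_0$ is nondecreasing in $U_0$, so $b_1\geq\e^{-\tau}$. By the coupling and Bessel's inequality, $\tau\mapsto(b_j)$ is Lipschitz from $I$ to $\ell^2$. Therefore $\log(\Gamma_k/\Gamma_{k+1})-\tau$ has Lipschitz constant $O(k\e^{-k\min I})$ on $I$.

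Fix $k$ so that this constant is at most $1/2$. Let $\widehat\tau\in I$ make $\Gamma_{k+1}/\Gamma_k$ closest to its empirical value. All three errors are then $O_P(n^{-1/2})$.

\emph{Case $\widehat r\geq2-\eta$.} Let $\widehat\tau\geq T_1$ minimize $|\gamma(\cdot)-\widehat\gamma|$, with $\widehat\tau=T_1$ if there is no minimizer. Put $L=\log\tau$ and $\widehat L=\log\widehat\tau$. We have $\widehat\gamma-\gamma=O_P(n^{-1/2})$, $\gamma_\infty-\gamma\geq c/L$ and $n\geq C_\delta L^2$. So, outside an event of small probability, the minimizer exists, $L/2\leq\widehat L\leq2L$, and $1/\widehat L-1/L=O_P(n^{-1/2})$. Thus $\widehat L-L=O_P(L^2/\sqrt n)$.

Proposition \ref{pr:long} (c) now gives $\log\widehat\sigma=O_P(L/\sqrt n)$ and $m(\widehat\tau)-m(\tau)=O_P(L^{3/2}/\sqrt n)$. Since $m=O(\sqrt L)$, the three bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:range}]
Under the two conditions, $R_\bullet^2/n\to0$ uniformly, and Theorem \ref{th:main} (ii) applies. If $n\tau_n^-\leq K$ along a subsequence, with $K\geq4$, apply part (i) to $\mu$ with $\tau_0=K/n$. If $\log\tau_n^+\geq2Kn^{1/4}$ along a subsequence, with $K>0$, apply it to $\beta$ with $\log\tau_0=Kn^{1/4}$.
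\end{proof}

\subsection{Threshold estimators}

\begin{proof}[Proof of Theorem \ref{th:counts}]
We use the coordinates
\[
\tilde\mu=\mu+\sigma m_0(\eps),\qquad\tilde\sigma=\sigma\varsigma_0(\eps),\qquad\eta=\eps^3=\tau^{3/2}.
\]
By Proposition \ref{pr:short}, $\Psi$ is $C^1$ in these coordinates up to $\eta=0$. By \eqref{eq:mix}, $\Var F_n^*(s_j)\leq C/(n\tau)$.

(i) Fix $(\tilde\mu,\tilde\sigma)$ so that $(\tilde\mu,1/(2\tilde\sigma^2))$ is interior to $\mathcal K$. Let $\tau_t=\tau_0\e^t$ for $0\leq t\leq t_n:=\min(1,\tau_0^{-2}n^{-1/2})$. For small $\tau_*$ this curve stays in the prescribed set. Along it, as $\tau\to0$,
\[
\frac{\mathrm d\log\beta}{\mathrm dt}\sim1,\qquad\frac{\dot\mu}\sigma\sim-\sqrt{\frac\tau\pi},\qquad\frac{\mathrm d\log l}{\mathrm dt}\sim\Big(1-\frac4\pi\Big)\tau .
\]
Meanwhile $\Psi$ moves by at most $C\tau_0^{3/2}t_n\leq C(n\tau_0)^{-1/2}$. By Chebyshev's inequality, there is a single cube $A\subset\mathbb Z^q$, with $|A|\leq C(n/\tau_0)^{q/2}$, that contains $\mathbf F$ with probability at least $7/8$ at every point of the curve.

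Take $k$ equally spaced points of $[0,t_n]$. For the $i$th one, let $A_i\subset A$ be the set of values of $\mathbf F$ for which the error $d_\bullet$ is below the bound in the statement. If $c$ is small in terms of $k$, these sets are disjoint. One of them therefore has $|A_i|\leq|A|/k$. By Proposition \ref{pr:anti}, the probability of success at that point is at most $\frac18+\frac18+C/k$. This is at most $1/2$ for a large fixed $k$.

(ii) Let $x_j=(s_j-\tilde\mu)/\tilde\sigma$. At $\eta=0$, the columns of the Jacobian of $\Psi$ are nonzero multiples of $(\varphi(x_j))_j$, $(x_j\varphi(x_j))_j$ and $((x_j^2-1)\varphi(x_j))_j$. Here we use $k_3\neq0$. These columns are independent when $q\geq3$. Also $\Psi$ is injective on $\{\eta=0\}$, since two values of its cdf determine a Gaussian law.

It follows that $\Psi$ is bi-Lipschitz in $(\tilde\mu,\tilde\sigma,\eta)$ on our set when $\tau_*$ is small. Otherwise there would be pairs of points, with $\eta\to0$, whose difference quotients tend to zero. Their limit points would coincide by injectivity, and this would contradict the rank of the Jacobian.

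Since $Q_n(\widehat\theta)\leq Q_n(\theta)$, we have $|\Psi(\widehat\theta)-\Psi(\theta)|\leq2\sqrt{Q_n(\theta)}$. So, with probability at least $1-\delta$, all three coordinates have errors at most $C_\delta(n\tau)^{-1/2}$. When $n\tau^4$ is large, this is small compared with $\eta$. The errors on $\log\tau$, $\eps$ and $\eps^2$ are then at most constants times $\tau^{-2}n^{-1/2}$, $\tau^{-3/2}n^{-1/2}$ and $\tau^{-1}n^{-1/2}$. Returning to $(\beta,\mu,l)$ gives the result.
\end{proof}

\begin{remark}
The coefficient $k_3$ is only about $0.052$. This suggests a reason for the poor estimates of $\beta$ in \cite{BDGMR}, whose simulations have $\tau=0.95$. It is not a proof of that effect, since we have not computed $\tau_*$ or the other constants.
\end{remark}

\subsection{Risk measures}

\begin{proof}[Proof of Theorem \ref{th:heat}]
By symmetry, $\pi_\theta(b)=F(u,\Delta\tau)$ with $u=(\mu-b)/\sigma$. Fix $K>0$, and choose $b$ so that $\Delta\tau_0\nu(u_0)=\e^{-K}$. Proposition \ref{pr:long} (b), applied to windows of length $\Delta\tau_0$, gives $\pi_{\theta_0}(b)\to\exp(-\e^{-K})$ as $\tau_0\to\infty$.

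Follow the curve \eqref{eq:curve} with $b$ fixed. Since $\dot\mu<0<\dot\sigma$ and $u_0>0$, we have $u_t\leq u_0$. At $t=2K$,
\[
\pi_{\theta_{2K}}(b)\leq F(u_0,\Delta\tau_0\e^{2K})\to\exp(-\e^K).
\]
Choose $K$ large in terms of $\delta$, and then $T$ large. The point $\theta_{2K}$ is the required alternative, and \eqref{eq:tv} bounds the total variation distance.
\end{proof}

\begin{remark}
For a season with a fixed number $k\geq\Delta$ of windows, the probability of at least one heat wave lies between $\pi_\theta(b)$ and $k\pi_\theta(b)$. Theorem \ref{th:heat} therefore holds for this risk measure too.
\end{remark}

\section{Conclusion and future research directions}

We have obtained the optimal order of the error for each OU parameter, as a function of both the number of suprema and the window length. For long windows, the variance, the mean and the volatility require samples of order $(\log\tau)^2$, $(\log\tau)^3$ and $(\log\tau)^4$ respectively, whatever the method. For short windows, a sample of order $\tau^{-1}$ is enough for all three, whereas finitely many fixed thresholds require $\tau^{-4}$.

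Several questions remain. The tuning constants of the moment estimator are universal but not explicit, and they would have to be computed before it is used on data. We have not treated a number of thresholds that grows with $n$. It would also be useful to find the optimal rates when the infima are recorded as well, since the curve \eqref{eq:curve} hides a change from the suprema but not from the infima.

\end{document}
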